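# How Small Can the Barrier Be? Continuous Learning Automata for Stochastic Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Continuous Multi-action Learning Automata Solution (CMLS) of Yazidi and Hammer to the Stochastic Non-linear Fractional Equality Knapsack (NFEK) problem. The scheme has a step size $\theta$ and a barrier $x_{min}$. Its optimality theorem sends $\theta$ to zero first and gives no relation between the two. We let both vanish together. We prove that the CMLS is asymptotically optimal for all continuous non-increasing reward probabilities *if and only if* $\theta\ln(1/x_{min})\to0$. For reward probabilities that are also positive and strictly decreasing, we describe the limit when $\theta\ln(1/x_{min})\to\kappa>0$: the scheme abandons materials of small marginal value and allocates optimally among the others. With $n$ materials, the worst limiting loss over this class lies between $(n-1)\kappa/(2+n\kappa)$ and $(n-1)\kappa/2$. For an instance of this class with an interior optimum, we locate the value of $\kappa$ at which optimality is lost. We do so exactly for two materials, and in general up to the ratio of the largest to the smallest reward probability.

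**Keywords** Continuous Learning Automata, Artificial Barriers, Stochastic Non-linear Fractional Equality Knapsack, Large Deviations.

## 1 Introduction

In the Stochastic NFEK problem [7, 8], a knapsack of unit capacity is shared among $n\ge2$ materials. The aim is to

$$\text{maximize } f(x)=\sum_{i=1}^n\int_0^{x_i}p_i(u)\,du\qquad\text{subject to }\sum_{i=1}^n x_i=1,\quad x_i\ge0 .$$

The functions $p_i:[0,1]\to[0,1]$ are non-increasing and unknown. At each instant the learner polls one material, choosing $i$ with probability $x_i$, and is rewarded with probability $p_i(x_i)$. Web polling is the standard example, since a page that is visited more often is less likely to have changed between visits.

A Linear Reward-Inaction ($L_{RI}$) Learning Automaton (LA) drifts towards the optimum, but can be absorbed at a vertex of the simplex. The CMLS [18] prevents absorption by keeping every probability above a barrier $x_{min}$. The barrier biases the allocation, so it should be small. This paper determines how small it may be, and what is lost when it is smaller.

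## 2 Learning Automata with Barriers: State-of-the-Art

The LA approach to the problem began with Granmo et al. [8]. Granmo and Oommen [7] gave an asymptotically optimal solution based on a hierarchy of discretized automata, and the CMLS dispensed with the hierarchy. Later solutions include a two-time-scale automaton [19]. Fontaine et al. [4] obtained regret bounds for a different algorithm, which observes a noisy derivative of every material at every step. Artificial barriers have also been carried over to games [9, 20], again for a small barrier and a vanishing step size.

The opposite order of limits has been studied for related processes. Chasparis [3] showed that perturbed LA with positive utilities and a fixed step concentrate on pure strategies as the perturbation vanishes. Fudenberg and Imhof [6] treated this limit for imitation processes, whose behavior is known to depend on the order of limits [1, 15].

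The closest result known to us is due to Wu et al. [17]. In two-strategy coexistence games, they found that the mutation rate must be exponentially small in the population size for a chain on the pure states to be a good approximation. Thus the exponential scale has a precedent in birth-death chains. For the CMLS, no formula for the stationary law is available, and with more than two materials the intermediate faces of the simplex must be analyzed too.

Several of our tools are classical. Exponential test functions for the $L_{RI}$ scheme go back to Norman [13] (see also [11]). Relative entropy is the usual Lyapunov function of the replicator equation [10]. Tilting a process along a path belongs to Freidlin–Wentzell theory [5], and the separation of rare invasions from fast relaxation appears in Champagnat [2].

### 2.1 The Continuous Multi-action Learning Automata Solution

Write $\varepsilon=x_{min}\in(0,1/n)$, $p(x)=(p_1(x_1),\dots,p_n(x_n))$ and $\bar p(x)=\sum_i x_ip_i(x_i)$. The *outcome* of a step is $i$ if material $i$ is polled and rewarded, which has probability $x_ip_i(x_i)$. In that case

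$$x(t+1)=x(t)+\theta\big(\varepsilon\mathbf 1+(1-n\varepsilon)e_i-x(t)\big).\tag{1}$$

Otherwise the outcome is $0$ and $x$ is unchanged. All coordinates start, and hence remain, at or above $\varepsilon$.

Theorem 2 of [18] states that $\lim_{\theta\to0}\lim_{t\to\infty}E\,x(t)$ is the optimum $x^*$ as $\varepsilon$ approaches $0$. Its argument uses Norman's small-step theory [14], with smooth, strictly decreasing $p_i$ and an optimum at which all the $p_i(x_i^*)$ are equal.

### 2.2 Contributions of this Paper

Throughout, the $p_i$ are fixed and continuous while $\theta$ and $\varepsilon$ tend to zero.

1. We prove that $\theta\ln(1/\varepsilon)\to0$ is necessary and sufficient for optimality for all such $p_i$. Sufficiency needs no differentiability, no strict monotonicity and no interior optimum. It concerns the value of $x(t)$ itself rather than its mean.
2. For positive, strictly decreasing $p_i$, we show that a lower barrier acts like a fixed charge for each material in use. We bound the resulting loss, with a constant that is sharp as $\kappa\to0$.
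3. For the same class, when the optimum is interior, we give explicit conditions for optimality and for its failure. For two materials they meet at a single threshold.

### 2.3 Paper Organization

Section 3 contains the model and the main theorem. Section 4 derives the thresholds and the worst-case loss, and Section 5 concludes.

## 3 The CMLS with a Vanishing Barrier

### 3.1 The Need for a Joint Limit

A material at the barrier waits about $1/\varepsilon$ steps to be polled. Noise drives a useful material to the barrier in a time exponential in $1/\theta$. The following definitions compare these two times.

A *schedule* is a sequence of pairs $(\theta,\varepsilon)$ of positive numbers tending to $(0,0)$. It has *depth* $\kappa\in[0,\infty]$ if $\theta\ln(1/\varepsilon)\to\kappa$. With $f^*=\max f$, the *loss* is

$$L(\theta,\varepsilon)=\limsup_{t\to\infty}\ \sup_{x(0)}E\,[f^*-f(x(t))].$$

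The CMLS is *asymptotically optimal* if $L\to0$ along the schedule. A property of $x(t)$ holds *in the limit* if $\limsup_t\sup_{x(0)}P(\text{it fails at time }t)\to0$ along the schedule.

All estimates below are asserted for sufficiently late terms of the schedule, uniformly over the initial states concerned. Constants may depend on the $p_i$, and $\|\cdot\|$ is the maximum norm.

### 3.2 Details of the Model

An *Environment* is a family of continuous non-increasing functions $p_i:[0,1]\to[0,1]$. It is *regular* if they are also positive and strictly decreasing. Put

$$m=\min_ip_i(1),\qquad M=\max_ip_i(0).$$

Both benchmarks of [18] are Environments, and the exponential one is regular.

For nonempty $S\subseteq[n]=\{1,\dots,n\}$, let $f_S$ be the maximum of $f$ over allocations supported on $S$, and let $x^S$ be a maximizer. We write $S+j$ and $S-i$ for adding and removing an element. Since $0\le p_i\le1$,

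$$f(x)\le f_S+\sum_{i\notin S}x_i.\tag{2}$$

The first lemma collects standard facts. Part (i) is submodularity (cf. [12, 16]).

**Lemma 1** *In a regular Environment, $x^S$ is unique, and the following hold for nonempty $S\subseteq T$.*

(i) *$f_{T+j}-f_T\le f_{S+j}-f_S$ for $j\notin T$.*

(ii) *$x_i^T\le x_i^S$ for $i\in S$.*

(iii) *As $\delta\to0$, the allocations with $f(x)\ge f_S-\delta$ and $\sum_{i\notin S}x_i\le\delta$ converge uniformly to $x^S$.*

*Proof* Strict concavity gives uniqueness, and compactness then gives (iii).

Let $a_i(\mu)$ be the length of $\{u:p_i(u)>\mu\}$. It is continuous and non-increasing, with $a_i(0)=1$ and $a_i(1)=0$. Moreover $f(x)=\int_0^1\sum_i\min\{x_i,a_i(\mu)\}\,d\mu$. Let $\lambda_S$ be the largest solution of $\sum_{i\in S}a_i(\lambda)=1$. The allocation $x_i=a_i(\lambda_S)$, $i\in S$, maximizes the integrand for every $\mu$. Hence it equals $x^S$, and

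$$f_S=\int_0^1\min\Big\{1,\sum_{i\in S}a_i(\mu)\Big\}\,d\mu .$$

Concavity of $\min\{1,\cdot\}$ gives (i), and $\lambda_T\ge\lambda_S$ gives (ii). ∎

By (1), a step changes $f$ and each coordinate by at most $\theta$, and $x_i(t+1)\ge(1-\theta)x_i(t)$. A reward to another material multiplies $x_i-\varepsilon$ by $1-\theta$.

The *active set* is $A(x)=\{i:x_i>2\varepsilon\}$. A *revival* is a reward to an inactive material. The active set can grow only through a revival, and at each step a revival has conditional probability at most $2n\varepsilon$.

### 3.3 The Formal Analysis

#### 3.3.1 Exponential Test Functions

Let $\Phi$ be continuously differentiable and $g=\nabla\Phi(x)$. If the outcome $i\ne0$ takes $x$ to $x'$, then uniformly in $x$,

$$\Phi(x')-\Phi(x)=\theta\big(g_i-\langle g,x\rangle+o(1)\big).\tag{3}$$

One step therefore multiplies $e^{-\Phi/\theta}$, in expectation, by $Z(x,g)+o(1)$, where

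$$Z(x,g)=1-\bar p(x)+\sum_ix_ip_i(x_i)\,e^{\langle g,x\rangle-g_i}.$$

We shall take for $\Phi$ either a multiple of $f$ or a function $\Psi$. The latter is defined only for a regular Environment with $n=2$ and an interior optimum.

Let $G(s)=(e^s-1)/s$, with $G(0)=1$. For each $u\in[0,1]$, the ratio $G(uh)/G(-(1-u)h)$ increases strictly from $0$ to $\infty$ as $h$ runs over $\mathbb R$. Thus

$$p_1(u)\,G\big(-(1-u)h(u)\big)=p_2(1-u)\,G\big(uh(u)\big)\tag{4}$$

defines a continuous function $h$, which has the sign of $x_1^*-u$. Put $\Psi(x)=\int_0^{x_1}h(u)\,du$.

**Lemma 2** *For all $x$, we have $Z(x,2p(x)/M)\le1$ if $M>0$, and $Z(x,2p(x)/m)\ge1$ if $m>0$. When $\Psi$ is defined, $Z(x,\nabla\Psi(x))=1$.*

*Proof* With $\varphi(s)=se^{-cs}$,

$$Z(x,cp(x))-1=e^{c\bar p}\Big(\sum_ix_i\varphi(p_i(x_i))-\varphi(\bar p)\Big).$$

The function $\varphi$ is concave on $[0,2/c]$ and convex on $[2/c,\infty)$, so Jensen's inequality gives the first two claims. For the third, put $u=x_1$. Then

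$$Z-1=u(1-u)h\,\big[p_2(1-u)G(uh)-p_1(u)G(-(1-u)h)\big]=0.\qquad∎$$

#### 3.3.2 Estimates for Ascent and Descent

The scheme quickly optimizes over the materials that hold a non-negligible share.

**Lemma 3** *For $\gamma\in(0,1/n]$ and $\delta>0$ there are $\tau,\alpha>0$ with the following property. If $B=\{i:x_i(0)\ge\gamma\}$, then with probability at least $1-e^{-\alpha/\theta}$ we have $f(x(t))\ge f_B-\delta$ for some $t\le\tau/\theta$.*

*Proof* Let $y=x^B$, $\Lambda(x)=\sum_{i\in B}y_i\ln x_i$ and $\tau=4\ln(1/\gamma)/\delta$. Up to time $\tau/\theta$, the coordinates in $B$ stay above $\gamma e^{-2\tau}$. So the increments of $\Lambda$ are $O(\theta)$. By (3) and concavity, their conditional means are

$$\theta\big(\langle y-x,p(x)\rangle+o(1)\big)\ge\theta\big(f_B-f(x)+o(1)\big).$$

If $f$ stays below $f_B-\delta$, these means sum to at least $\tau\delta/2$. However, $\Lambda$ can gain at most $\ln(1/\gamma)=\tau\delta/4$. Its martingale part is then at most $-\tau\delta/4$, and Azuma's inequality gives the bound. ∎

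We say that $f$ *falls by more than $d$* in a time interval if $f(x(u))<f(x(s))-d$ for some $s<u$ in that interval. The numbers $\Phi(x^S)$ are the *critical values* of $\Phi$. Put $r=2^n+1$.

**Lemma 4** *Let $M>0$, let $\Phi$ be $2f/M$ or $\Psi$, and let $C\theta$ bound its increments. Fix $\rho\in(0,1)$ and $d,\eta>0$. The following hold for all $N\ge1$.*

(i) *Let $[a,b]$ be any interval at distance at least $\rho$ from the critical values, and let $\Phi(x(0))\ge b-C\theta$. Then $\Phi$ goes below $a$ within $N$ steps with probability at most $Ne^{-(1-\rho)(b-a-C\theta)/\theta}$.*

(ii) *The probability that $f$ falls by more than $d$ in $[0,N]$ is at most $N^re^{-(2d/M-\eta)/\theta}$.*

*Proof* (i) Let $g=\nabla\Phi(x)$. The function $s\mapsto Z(x,sg)$ is convex, equals $1$ at $0$, and is at most $1$ at $1$. It is strictly convex unless $g_i=\langle g,x\rangle$ whenever $x_ip_i(x_i)>0$.

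In that exceptional case, $p_i(x_i)$ is constant on the support of $x$. Indeed, for $2f/M$ each of these numbers is either $0$ or their weighted mean, while for $\Psi$ either $x$ is a vertex or $h(x_1)=0$. So $x$ maximizes $f$ on its face, and $\Phi(x)$ is critical.

By compactness, $Z(x,(1-\rho)g)$ is therefore bounded by a constant less than $1$ wherever $\Phi$ is at distance at least $\rho$ from the critical values. Thus $e^{-(1-\rho)\Phi/\theta}$ is a supermartingale while $\Phi\in[a,b]$.

We may assume $b-C\theta>a$. Before $\Phi$ first goes below $a$, there is a last time at which $\Phi\ge b-C\theta$. At that time $\Phi\in[b-C\theta,b]$, and it next leaves $[a,b]$ at the bottom. Optional stopping and a union bound over the $N$ possible times prove (i).

(ii) Take $\Phi=2f/M$ and $v=\Phi(x(0))$. Delete the open $\rho$-neighborhoods of the critical values from $[v-2d/M,v]$. At most $2^n$ closed intervals remain, of total length at least $2d/M-2^{n+1}\rho$. A fall that starts at time $0$ crosses them in turn. On first passing below one interval, $\Phi$ is at most $C\theta$ below the top of the next. By the strong Markov property, the bounds in (i) multiply. Take $\rho$ small and sum over the $N$ possible starting times. ∎

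In particular, since $M\le1$, a fall of more than $\delta$ within $N$ steps has probability at most $N^re^{-\delta/\theta}$.

**Lemma 5** *For every $\eta>0$ and every sufficiently small $\gamma>0$, the following hold when $x_j(0)\le\gamma$.*

(i) *If $p_j(0)>0$, then with probability at least $\varepsilon e^{-\eta/\theta}$ the first $\lceil\gamma/\theta\rceil$ outcomes all equal $j$. After these outcomes, $\gamma/2\le x_j\le3\gamma$.*

(ii) *In a regular Environment, with probability at least $e^{-\eta/\theta}$, material $j$ is inactive at some time within $O(\theta^{-1}\ln(1/\varepsilon))$ steps.*

*Proof* (i) During these steps $x_j\le3\gamma$. For small $\gamma$, we then have $p_j(x_j)\ge\pi:=p_j(0)/2$, and each reward adds at least $\theta/2$ to $x_j$. With $k=\lceil\gamma/\theta\rceil-1$, the probability is at least

$$\varepsilon\pi\,k!\,(\pi\theta/2)^k=\varepsilon\exp\Big(-\frac{\gamma\ln(2e/(\pi\gamma))+o(1)}{\theta}\Big).$$

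The constant in the exponent tends to $0$ with $\gamma$.

(ii) Let $\gamma\le m/4$ and $k_0=\lceil\theta^{-1}\ln(1/\varepsilon)\rceil$. After $k$ rewards to other materials, $x_j\le\varepsilon+\gamma(1-\theta)^k$, which is at most $2\varepsilon$ for $k=k_0$. The next reward goes to $j$ with probability at most $x_j/m$. Hence $j$ receives none of the first $k_0$ rewards with probability at least

$$\exp\big(-2(k_0\varepsilon+\gamma/\theta)/m\big)=e^{-(2\gamma/m+o(1))/\theta}.$$

By Chernoff's bound, $k_0$ rewards take more than $\lceil2k_0/m\rceil$ steps with probability at most $e^{-k_0/4}$. This is negligible, because $\theta k_0\to\infty$. ∎

The last lemma bounds from below the probability of losing a material.

**Lemma 6** *Let the Environment be regular and let $\Phi$ be $2f/m$ or $\Psi$. Suppose that $|S|\ge2$, that $i\in S$, and that $x^S$ is positive on $S$. For $\gamma,\eta>0$ there are $\delta,\tau>0$ such that, if $\|x(0)-x^S\|\le\delta$, then*

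$$P\big(x_i(\lfloor\tau/\theta\rfloor)\le\gamma\big)\ge\exp\Big(-\frac{\Phi(x^S)-\Phi(x^{S-i})+\eta}{\theta}\Big).$$

*Proof* Put $y=x^S$. For $\xi$ in the relative interior of the face $S$, with $g=\nabla\Phi(\xi)$ and $Z=Z(\xi,g)$, define a law on the outcomes and its drift:

$$q_0(\xi)=\frac{1-\bar p(\xi)}Z,\qquad q_k(\xi)=\frac{\xi_kp_k(\xi_k)e^{\langle g,\xi\rangle-g_k}}Z,\qquad v(\xi)=\sum_{k\in S}q_k(\xi)(e_k-\xi).$$

Let $\zeta$ solve $\dot\zeta=-v(\zeta)$ from a relatively interior point close to $x^{S-i}$. The field is continuous and $v_k(\xi)=O(\xi_k)$, so a solution exists for all time and stays relatively interior.

We claim that $\zeta$ comes arbitrarily close to $y$. Let $\Phi=cf$ with $c=2/m$, and let $\varphi$ be as in Lemma 2. The numbers $p_k(y_k)$, $k\in S$, are equal, so

$$\frac d{ds}\sum_{k\in S}y_k\ln\zeta_k=\frac{e^{c\bar p}}Z\sum_{k\in S}(\zeta_k-y_k)\big[\varphi(p_k(\zeta_k))-\varphi(p_k(y_k))\big].$$

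Each $\varphi\circ p_k$ is strictly increasing. Hence this derivative is nonnegative, and bounded away from $0$ outside any neighborhood of $y$. The function being differentiated is at most $0$, which proves the claim.

For $\Phi=\Psi$, the derivative of $\Psi(\zeta)$ is $-\langle g,v\rangle=\partial_\sigma Z(\zeta,\sigma g)|_{\sigma=1}$. Unless $\zeta=y$, this is positive, since $\sigma\mapsto Z(\zeta,\sigma g)$ is strictly convex and equals $1$ at both $0$ and $1$. Thus $\zeta_1$ moves towards $y_1$ with a continuous speed that is nonzero until $y_1$ is reached. The claim follows again.

Fix a small $s_0>0$ and choose $s_1$ with $\zeta(s_1)\ge e^{-s_0}y$ coordinatewise. Then $\zeta(s_1)=e^{-s_0}y+(1-e^{-s_0})z$ for a probability vector $z$ on $S$. With $\tau=s_0+s_1$, define a path $\xi$ and outcome laws $\tilde q$ in two legs:

- on $[0,s_0)$, let $\xi(s)=e^{-s}y+(1-e^{-s})z$ and $\tilde q(s)=z$;
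- on $[s_0,\tau]$, let $\xi(s)=\zeta(\tau-s)$ and $\tilde q(s)=q(\xi(s))$.

The path solves the linear equation $\dot\xi=\sum_{k\in S}\tilde q_k(s)(e_k-\xi)$.

Let $Q$ be the law under which the outcomes are independent, with law $\tilde q(\theta t)$ at step $t$. For a given sequence of outcomes, (1) does not increase an initial error. By Doob's inequality and Gronwall's lemma, the event

$$\|x(t)-\xi(\theta t)\|\le2\delta\quad\text{for all }t\le\tau/\theta$$

therefore has $Q$-probability tending to $1$.

On this event, consider the ratio of the true probability of each outcome to its $Q$-probability. On the first leg it is at least $m\min_{k\in S}y_k/3$, so that leg contributes at least $-O(s_0)/\theta$ to the log-likelihood ratio.

On the second leg, $1-\bar p(\xi)$ and the $\xi_kp_k(\xi_k)$, $k\in S$, are bounded away from zero. By continuity, (3) and $Z\ge1$, the logarithm of each ratio is at least

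$$\big(\Phi(x(t+1))-\Phi(x(t))\big)/\theta-\omega(\delta)-o(1),$$

where $\omega(\delta)\to0$ as $\delta\to0$. These terms telescope, and $\Phi(\xi(s_0))\le\Phi(y)$. To finish, choose first $\zeta(0)$ close enough to $x^{S-i}$, then $s_0$ small, and finally $\delta$ small. ∎

#### 3.3.3 Main theorem

**Theorem 1** *Consider the CMLS along a schedule of depth $\kappa$.*

1. *If $\kappa=0$, it is asymptotically optimal in every Environment.*
2. *Let $0<\kappa\le\infty$, let the Environment be regular, and let $\delta>0$. In the limit, the active set $S=A(x(t))$ satisfies $\|x(t)-x^S\|\le\delta$ and has the following two properties.*

   (a) *Either $|S|=1$, or $f_S-f_{S-i}\ge\kappa m/2$ for every $i\in S$.*

   (b) *For every $T$ with $S\subseteq T\ne[n]$, some $j\notin T$ has $f_{T+j}-f_T\le\kappa M/2$.*

In words, unless a single material remains, each retained material is worth at least $\kappa m/2$. The abandoned ones can be restored in an order in which each adds at most $\kappa M/2$.

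*Proof* The proof has five parts. Parts 3 to 5 establish (b).

**Part 1: Depth zero.** We may assume $M>0$, since otherwise $f\equiv0$. The set $U=\{j:p_j(0)>0\}$ has $f_U=f^*$. Fix $\delta>0$, and put $\beta=\delta/(2r)$ and $N=\lceil e^{\beta/\theta}\rceil$.

From any state, apply Lemma 5(i) with $\eta=\beta/(3n)$ to each $j\in U$ in turn, skipping $j$ if $x_j>\gamma$ at its turn. For small $\gamma$, every coordinate in $U$ then ends at or above $(\gamma/2)(1-\theta)^{n\lceil\gamma/\theta\rceil}\ge\gamma/4$. Now apply Lemma 3. Altogether, $f$ reaches $f^*-\delta$ within $O(1/\theta)$ steps with probability at least

$$\tfrac12\varepsilon^ne^{-\beta/(3\theta)}\ge e^{-\beta/(2\theta)}.$$

By repeated attempts, this level is reached in $[t-N,t]$ with probability tending to $1$. A fall of more than $\delta$ in that interval has probability at most $N^re^{-\delta/\theta}\to0$. So $f(x(t))\ge f^*-2\delta$ in the limit.

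**Part 2: Property (a).** Call $S$ *unstable* if it violates (a). Choose $K<\kappa$ such that every unstable $S$ has an element $i$ with $2(f_S-f_{S-i})/m\le K$. Choose $\eta>0$ with $K+3\eta<\kappa$, and take $\gamma$ from Lemma 5.

We claim that an unstable active set $S$ changes within $O(\theta^{-1}\ln(1/\varepsilon))$ steps with probability at least $e^{-(K+3\eta)/\theta}$. We first bring some coordinate of $S$ down to $\gamma$, unless the active set changes earlier. If no coordinate is there already, Lemmas 3 and 1(iii) bring $x$ as close to $x^S$ as we wish, with probability at least $1/2$. Then either $x^S$ vanishes at some element of $S$, which suffices, or Lemma 6 applies and costs a factor $e^{-(K+\eta)/\theta}$. Lemma 5(ii) now deactivates that coordinate, and the claim follows.

A sojourn in an unstable set thus has conditional expected length at most

$$V=O\big(\theta^{-1}\ln(1/\varepsilon)\big)\,e^{(K+3\eta)/\theta}.$$

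Since $K+3\eta<\kappa$, we have $\varepsilon V\to0$, also when $\kappa=\infty$. In any $N$ steps, the number of sojourns is at most $n$ plus twice the number of revivals. The expected time spent in unstable sets is therefore at most $(n+4n\varepsilon N)V$.

To pass from averages to single times, note that $\nu=\max\bar p<1$. The transition kernel can thus be written as $(1-\nu)I+\nu P'$ for a Markov kernel $P'$. For fixed $s$, the total variation distance between the laws of $x(t)$ and $x(t+s)$ is at most that between $\mathrm{Bin}(t,\nu)$ and $\mathrm{Bin}(t+s,\nu)$, which vanishes as $t\to\infty$. Letting first $t$ and then $N$ tend to infinity gives

$$\limsup_t\ \sup_{x(0)}P\big(A(x(t))\text{ is unstable}\big)\le4n\varepsilon V\to0 .$$

This proves (a). For $\kappa=\infty$ it proves all of statement 2: the set $S$ is then a singleton, $\|x(t)-x^S\|\le2n\varepsilon$, and (b) is trivial. From now on $0<\kappa<\infty$.

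**Part 3: Deficient sets and typical paths.** Put $w=\kappa M/2$. Call a nonempty $T\ne[n]$ *deficient* if $f_{T+j}-f_T>w$ for all $j\notin T$. Let $\mathcal C(S)$ be the family of deficient sets containing $S$. Property (b) says that $\mathcal C(S)=\emptyset$.

Enlarging $S$ can only shrink $\mathcal C(S)$. The key observation is that cheap removals leave it unchanged. For all small $\delta>0$,

$$\emptyset\ne S'\subseteq S,\quad f_S-f_{S'}\le w+5\delta\quad\Longrightarrow\quad\mathcal C(S')=\mathcal C(S).\tag{5}$$

Indeed, there are finitely many sets, so for small $\delta$ the hypothesis forces $f_S-f_{S'}\le w$. If $T\in\mathcal C(S')$ and $j\in S\setminus T$, Lemma 1(i) would give $f_{T+j}-f_T\le f_{S'+j}-f_{S'}\le w$. This is impossible, so $S\subseteq T$.

Fix an arbitrarily small $\delta\le1/(3n)$ for which (5) holds. By Lemma 1(iii), we may also require that, for all $S$,

$$f(x)\ge f_S-4\delta,\quad\sum_{i\notin S}x_i\le2\delta\quad\Longrightarrow\quad x_i\ge\delta\ \text{ on the support of }x^S.\tag{6}$$

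Take $\tau,\alpha$ from Lemma 3 with $\gamma=\delta$, and choose $\beta>0$ with $(r+3)\beta<\min\{\alpha,\delta,\kappa\}$. Put

$$N=\lceil e^{\beta/\theta}\rceil,\qquad J=\lceil N/\varepsilon\rceil,\qquad H=JN=e^{(\kappa+2\beta+o(1))/\theta}.$$

By the Markov property, it is enough to prove the remaining assertions at time $H$, uniformly in $x(0)$.

Divide $[0,H)$ into $J$ blocks of length $N$. Call $x$ *settled* if $f(x)\ge f_{A(x)}-\delta$. We show that, with probability tending to $1$, the following hold up to time $H+3N$.

- **E1.** Every block contains a time at which $x$ is settled.
- **E2.** $f$ never falls by more than $w+\delta$ within $2N$ steps.
- **E3.** Any two revivals are more than $3N$ steps apart.
- **E4.** Whenever a material $j$ is revived, $f$ does not fall by more than $\delta$ in the $2N$ steps before the revival, nor in the $2N$ steps after it. Moreover, the ascent of Lemma 3, with $\gamma=\delta$, succeeds from the first later time at which $x_j\ge\delta$, if there is one.
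- **E5.** In $[H-N,H]$ there is no revival and no fall of more than $\delta$.

We use Lemmas 3 and 4 and the bound $2n\varepsilon$ on the conditional probability of a revival. Up to constant factors, the failure probabilities of E2 to E5 are then at most

$$HN^re^{-(\kappa+\delta)/\theta},\qquad HN\varepsilon^2,\qquad H\varepsilon\big(N^re^{-\delta/\theta}+e^{-\alpha/\theta}\big),\qquad N\varepsilon+N^re^{-\delta/\theta}.$$

All four tend to $0$ by the choice of $\beta$.

For E1, use Lemma 5(ii) with $\eta=\beta/(3n)$ and a corresponding small $\gamma$. While some active coordinate is at most $\gamma$, deactivate it. In the absence of revivals this ends after fewer than $n$ rounds, and Lemma 3 then leads to a settled state. The procedure takes $O(\theta^{-2})$ steps. With probability at least $\frac12e^{-\beta/(3\theta)}$, it either succeeds or meets a revival. A revival has probability $O(\varepsilon\theta^{-2})$, so success has probability at least $e^{-\beta/(2\theta)}$ from any state. A block allows of order $\theta^2N$ attempts. Its failure probability is thus doubly exponentially small, and E1 follows by a union bound.

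**Part 4: The family $\mathcal C$ never grows.** Assume E1 to E5. Let $t_k$ be the first settled time in block $k$, and let $S_k=A(x(t_k))$. Note that $t_{k+1}-t_k<2N$.

*Claim.* If $j$ is revived in $[t_k,t_{k+1})$ and $f(x(u))\ge f_{S_k+j}-\delta$ for some $u\in[t_k,t_k+3N]$, then $\mathcal C(S_{k+1})=\mathcal C(S_k+j)$.

By E3 there is no other revival in $[t_k,t_k+3N]$, so $S_{k+1}\subseteq S_k+j$. If $u\le t_{k+1}$, then E2 and (2) give $f_{S_{k+1}}\ge f_{S_k+j}-w-3\delta$. If $u>t_{k+1}$, then $A(x(u))\subseteq S_{k+1}$, and (2) gives $f_{S_{k+1}}\ge f_{S_k+j}-2\delta$. In both cases (5) proves the Claim.

We now show that $\mathcal C(S_{k+1})\subseteq\mathcal C(S_k)$ for every $k<J$.

Suppose first that $x(t_{k+1})$ has mass at most $2\delta$ outside $S_k$. Then it has mass at most $3\delta$ outside $S'=S_k\cap S_{k+1}$, which is therefore nonempty. By (2) and E2,

$$f_{S'}\ge f(x(t_{k+1}))-3\delta\ge f_{S_k}-w-5\delta .$$

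By (5), $\mathcal C(S_{k+1})\subseteq\mathcal C(S')=\mathcal C(S_k)$.

Otherwise, exactly one material $j\notin S_k$ was revived, and $x_j$ reached $\delta$ by time $t_{k+1}$. At the first time it did so, the mass outside $S_k$ was at most $\delta+\theta+2n\varepsilon\le2\delta$. By E4, the value of $f$ at that time was at least $f_{S_k}-3\delta-\theta$.

By (6), all coordinates in the support of $x^{S_k}$ were then at least $\delta$. By Lemma 1(ii), the same was true on the support of $x^{S_k+j}$. So E4 shows that $f$ reached $f_{S_k+j}-\delta$ within a further $\tau/\theta\le N$ steps. The Claim gives $\mathcal C(S_{k+1})=\mathcal C(S_k+j)\subseteq\mathcal C(S_k)$.

**Part 5: The family $\mathcal C$ becomes empty.** We define a trial for each even $k<J$. It succeeds automatically if block $k$ has no settled time or if $\mathcal C(S_k)=\emptyset$. Otherwise, pick $T\in\mathcal C(S_k)$ and $j\notin T$ by a fixed rule. The trial succeeds if $j$ is revived at step $t_k$ and $f$ reaches $f_{S_k+j}-\delta$ within $N$ steps.

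Apply Lemma 5(i) with $\eta=\beta/2$ and $\gamma\le\delta/3$. After the prescribed outcomes, $x_j\ge\gamma/2$ and the hypotheses of (6) hold for $S_k$. By Lemmas 1(ii) and 3, the trial thus succeeds with conditional probability at least $\frac12\varepsilon e^{-\beta/(2\theta)}$.

Each trial is decided before block $k+2$ begins, and $J\varepsilon e^{-\beta/(2\theta)}\to\infty$. Hence more than $2^n$ trials succeed, with probability tending to $1$. On E1 to E5, the Claim shows that each success with $\mathcal C(S_k)\ne\emptyset$ removes $T$ from the family. By Part 4 it never returns. Therefore $\mathcal C(S_J)=\emptyset$.

Finally, let $S=A(x(H))$. By E5, we have $S\subseteq S_J$ and $f(x(H))\ge f_{S_J}-2\delta$. Then (2) and (5) give $\mathcal C(S)=\emptyset$, which is (b). Also $f(x(H))\ge f_S-2\delta$, with $\delta$ arbitrarily small. Lemma 1(iii) now gives the required closeness to $x^S$. ∎

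Statement 1 contains the theorem of [18], read as an iterated limit. Whenever the optimum is unique, it yields

$$\lim_{\varepsilon\to0}\ \limsup_{\theta\to0}\ \limsup_{t\to\infty}E\,\|x(t)-x^*\|=0 .$$

Otherwise the error would stay bounded away from zero along some schedule with $\theta\le\varepsilon$, and such a schedule has depth $0$.

## 4 Sharpness of the Results

### 4.1 Two-material Case

**Theorem 2** *Let $n=2$, and let the Environment be regular with an interior optimum. With $h$ as in (4), put*

$$\kappa^*=\min\Big\{\int_0^{x_1^*}h(u)\,du,\ \int_{x_1^*}^1|h(u)|\,du\Big\}.$$

*Along a schedule of depth $\kappa<\kappa^*$, the CMLS is asymptotically optimal. If $\kappa>\kappa^*$, then in the limit $x(t)$ is within $2\varepsilon$ of a vertex.*

*Proof* Note that $\kappa^*=\Psi(x^*)-\max\{\Psi(e_1),\Psi(e_2)\}$. If $\kappa>\kappa^*$, repeat Part 2 with $\{1,2\}$ as the unstable set and $K=\kappa^*$, using $\Psi$ in Lemma 6.

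Let $\kappa<\kappa^*$. Choose a small $\rho>0$ with $(1-\rho)(\kappa^*-2\rho)>\kappa+\rho$, and put

$$a=\Psi(x^*)-\kappa^*+\rho,\qquad b=\Psi(x^*)-\rho,\qquad H=\lceil e^{(\kappa+\rho)/\theta}\rceil .$$

At most one coordinate can be small. So Lemmas 5(i) and 3 lead from any state to $\{\Psi\ge b\}$ in $O(1/\theta)$ steps, with probability at least $\frac12\varepsilon e^{-\rho/(2\theta)}$. With probability tending to $1$, this set is thus reached before time $H/2$.

By Lemma 4(i), again with probability tending to $1$, we have $\Psi\ge a$ from then until time $H$. On $\{\Psi\ge a\}$ both coordinates are bounded away from zero. For any $\delta>0$, apply Lemma 3 at time $H-\lfloor\tau/\theta\rfloor$, and then Lemma 4(ii). They give $f(x(H))\ge f^*-2\delta$ with probability tending to $1$, uniformly in $x(0)$. ∎

### 4.2 Multi-material Case

**Theorem 3** *Let the Environment be regular with an interior optimum, and let $D=\min_i(f^*-f_{[n]-i})$, which is positive. Along a schedule of depth $\kappa<2D/M$, the CMLS is asymptotically optimal. If $\kappa>2D/m$, then $\liminf L\ge D$.*

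*Proof* In the first case, property (b) with $T=[n]-i$ shows that no $i$ can be missing from $S$. In the second case, $[n]$ violates (a). So in the limit $S\ne[n]$, and $f_S\le f^*-D$. ∎

### 4.3 Worst-case Performance

**Theorem 4** *Along a schedule of depth $\kappa\in(0,\infty]$, with suprema taken over the regular Environments with $n$ materials,*

$$\frac{(n-1)\kappa}{2+n\kappa}\ \le\ \sup\,\liminf L\ \le\ \sup\,\limsup L\ \le\ \frac{(n-1)\kappa}2 .$$

*For $\kappa=\infty$ the left side is read as $1-1/n$. Consequently, for each $n\ge2$, a schedule makes the CMLS asymptotically optimal in every Environment if and only if $\theta\ln(1/\varepsilon)\to0$.*

*Proof* Applying (b) repeatedly gives $f^*-f_S\le(n-|S|)\kappa M/2$, which proves the upper bound.

For the lower bound, let $0<\kappa'<\kappa$ and $\lambda=2/(2+n\kappa')$. Give every material the step function equal to $1$ on $[0,1/n)$ and to $\lambda$ on $[1/n,1]$. Then

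$$f_S=\lambda+|S|\,\frac{1-\lambda}n=\lambda+|S|\,\frac{\kappa'\lambda}2 .$$

Replace the step function by a continuous, strictly decreasing function with values in $[\lambda,1]$ that is close to it in $L^1$. This gives a regular Environment with $m\ge\lambda$, in which every $f_S-f_{S-i}$ is less than $\kappa m/2$. By (a), the active set is a singleton in the limit. The limiting loss is therefore as close as we wish to $(n-1)\kappa'/(2+n\kappa')$. Now let $\kappa'\to\kappa$.

In the last assertion, sufficiency is statement 1 of Theorem 1. If $\theta\ln(1/\varepsilon)$ does not tend to $0$, some subsequence has positive depth, and the lower bound applies to it. ∎

The Environment just constructed is symmetric. From the uniform initial allocation it has $E\,x(t)=x^*$ at all times, although in the limit almost the whole knapsack goes to one material. Convergence of the mean alone therefore does not certify a good allocation.

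## 5 Conclusions and Further Work

When the step size and the barrier of the CMLS vanish together, the scheme is optimal for all continuous non-increasing reward probabilities exactly when $\theta\ln(1/x_{min})\to0$. Any barrier that is a positive power of $\theta$ meets this condition. In a regular Environment, a barrier $e^{-\kappa/\theta}$ acts like a charge of between $\kappa m/2$ and $\kappa M/2$ per material, in the sense of Theorem 1.

Three questions remain open. The first is to close the factor $M/m$ in Theorem 3 for three or more materials. The second is to describe positive depths in Environments that are not regular. The third is to obtain bounds at a fixed $\theta$ that are uniform over Environments, since our limits are taken with the Environment fixed.
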